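\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{exam}{Example}
\newcommand{\RE}{{\rm E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1.}}
\newcommand{\done}{\hfill$\Box$}

\begin{document}

\begin{center}
{\large\bf How many submodels must be fitted to select variables\\ in a varying coefficient model?}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Forward selection, like other searches driven by the BIC or EBIC, reads the data only through the residual variances of the submodels it fits. We ask how many fits such a search needs to find $s$ true covariates among $p$ in a varying coefficient model, with $s\ge2$ fixed and known. We first construct an identifiable model with smooth coefficients and bounded covariates in which all incorrect submodels of a given size have exactly the same population residual variance. No search of this kind is then much faster than exhaustive search. We next determine the transition between the two extremes. Suppose that conditional second moments are at most one and the smallest conditional $m$-sparse eigenvalue is at least $\Lambda/m$, where $m$ is large and $m=p^{o(1)}$. Suppose that residual variances are supplied with worst-case error between $e^{-cm}$ and $cm^{-2}$, relative to the squared minimum signal. Put $\Lambda_k=(s-k)(s-k+1)/(s-1)$ and $\Lambda_0=\infty$. For $\Lambda_k<\Lambda<\Lambda_{k-1}$, the optimal number of fits of size at most $m$ is $p^{k+o(1)}$, and a restarted forward procedure attains it. No complexity hypothesis is used. Under regularity conditions the bounds also hold for spline residual variances rounded on a randomly shifted grid of polynomially small mesh.
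\end{abstract}

\section{Introduction}\label{sec:intro}

We study the cost of variable selection in the varying coefficient model
\begin{equation}\label{model}
Y=\sum_{j=1}^p\beta_j(T)X_j+\epsilon,\qquad \RE(\epsilon\mid X_1,\ldots,X_p,T)=0,
\end{equation}
where $T\in[0,1]$ is the index variable. The set $S_0$ of covariates with non-zero coefficient functions has $s\ge2$ elements, and $p$ may be far larger than the sample size $n$.

Cheng, Honda and Zhang \cite{CHZ} proposed a forward procedure for this problem. It repeatedly adds the covariate that most reduces the residual sum of squares of a spline fit, and it stops by the BIC or EBIC. They proved that it finds $S_0$ after about $sp$ fits, where exhaustive search needs $\binom ps$. Their eigenvalue condition involves only the true covariates and one other at a time. Their key condition is Assumption B(1): in the extended marginal models, some missing true covariate must have a much larger coefficient than every irrelevant one. They regard a condition of this type as unavoidable for forward procedures. They also try variants that start from a given subset, continue after the BIC has risen, or first rank the covariates by marginal BIC. All these variants use only residual variances of submodels. We ask how far any method with this property can go once B(1) is removed.

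For linear models, forward and related greedy methods have been analysed under eigenvalue conditions in \cite{DK,Kozbur,Wang,Zhang}, among others. In the opposite direction, sparse regression is hard under various complexity hypotheses \cite{FKT,GA,LMW,Natarajan,ZWJ}. Fine-grained hypotheses indicate that little can be gained over exhaustive search for unrestricted designs \cite{GV}. These results do not give the exponent of $p$ as a function of the conditioning. The closest result in form is due to Nemhauser and Wolsey \cite{NW}. They showed that partial enumeration followed by greedy steps gives the best approximation to a submodular maximum for a given order of function evaluations. See \cite{HFWK} for a lower bound for weakly submodular functions. The hard instances in those two papers are abstract set functions, whereas ours must be residual variances of a correctly specified regression with prescribed eigenvalues.

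Our first result, Theorem \ref{thm:exact}, gives a model that meets the distributional and smoothness assumptions of \cite{CHZ}, apart from B(1). In it, the population residual variance of a submodel depends only on its size, unless the submodel contains all of $S_0$. A submodel with $s-1$ true covariates looks exactly like one with none. Hence a search using fits of size $p^{o(1)}$ needs $p^{s-o(1)}$ of them, even with exact population values and even if it only aims at screening.

Our second result describes what lies between $p$ and $p^s$. Let the covariates have conditional second moments at most one, and let the smallest conditional $m$-sparse eigenvalue be at least $\Lambda/m$. Define
\begin{equation}\label{thresholds}
\Lambda_0=\infty,\qquad \Lambda_k=\frac{(s-k)(s-k+1)}{s-1},\quad k=1,\ldots,s.
\end{equation}
For large $m=p^{o(1)}$ and $\Lambda_k<\Lambda<\Lambda_{k-1}$, we show that $p^{k+o(1)}$ fits of size at most $m$ are necessary and sufficient. The upper bound tolerates errors of order $m^{-2}$ in the residual variances, and the lower bound needs only errors exponentially small in $m$. When $s=4$, for instance, the exponent rises from 1 to 2, 3 and 4 as $\Lambda$ falls through $4$, $2$ and $2/3$. In general, for $\Lambda<s$, it is within two of $s-\{(s-1)\Lambda\}^{1/2}$.

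The examples depend on the design varying with $T$. Proposition \ref{prop:linear} shows that a linear model cannot hide even pairs of true covariates in this way. In model (\ref{model}) the residual variance is an average over $T$, and we arrange for the evidence about $S_0$ to cancel in that average. We use Shamir's threshold scheme \cite{Shamir} to build the local designs and the Markov chain tree formula \cite{AT} to weight them. The simplest local design resembles the negative spike models of \cite{BDT,KKMR}. The upper bound combines partial enumeration, as in \cite{NW}, with a centred form of the classical greedy inequality \cite{BCDD,DT}.

The lower bounds concern methods that see only residual variances. They do not apply to the group Lasso, or to other methods that inspect fitted coefficients or covariances.

Section \ref{sec:method} defines the searches and the restarted procedure, and Section \ref{sec:theory} states the results. The examples are built in Section \ref{sec:examples}, and Section \ref{sec:proofs} contains the proofs.

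\section{Method}\label{sec:method}

We write $\#A$ for the size of a set, $|x|$ for the Euclidean norm, $\one$ for a vector of ones, and $\|V\|^2=\RE V^2$. As in \cite{CHZ}, $S(l)=S\cup\{l\}$. The number $s$ is fixed and known, and constants may depend on it. We omit the intercept. In our examples $\RE(X_j\mid T)=0$, so including it would not change any population residual variance.

\subsection{Submodels and searches}

Let $f=\sum_j\beta_j(T)X_j$, and let $\mathcal V_S$ be the $L_2$ closure of the sums $\sum_{j\in S}b_j(T)X_j$ with $\|b_j(T)\|<\infty$. The population residual variance of the submodel $S$ is
\[
\sigma_S^2=\RE\epsilon^2+R(S),\qquad R(S)=\inf_{V\in\mathcal V_S}\|f-V\|^2 .
\]
The minimizing functions $b_j$ are the \emph{marginal coefficient functions} of $S$. The sample version $\widehat\sigma_S^2$ is $n^{-1}$ times the residual sum of squares from regressing $Y$ on $B_\nu(T)X_j$, $j\in S$, $1\le\nu\le L$. Here $B_1,\ldots,B_L$ is an equi-spaced B-spline basis of fixed order at least two.

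A \emph{criterion} assigns a number to each submodel. It is \emph{$\eta$-accurate} if this number is always within $\eta$ of $\sigma^2_S$. A \emph{search} is an adaptive, possibly randomized rule that requests criterion values and finally outputs a set. It has no other access to the data, and its computing time is not restricted. Each request is one \emph{fit}. The BIC and EBIC are functions of the residual variance and $\#S$, so forward, stepwise, swapping and stochastic methods based on them are searches.

\subsection{Restarted forward selection}

A \emph{forward step} replaces $S$ by the set $S(l)$, $l\notin S$, with the smallest criterion value. Ties are broken arbitrarily throughout. Fix $1\le k\le s$ and $2s<m\le p$.

\medskip\noindent{\bf Restarted forward selection of order $k$.}
\begin{description}
\item{\it Restarts:} Given $K$ with $\#K<s$, make $m-2s$ forward steps from $K\cup A$, for every $A\subset K^c$ with $\#A\le k-1$. Let $U(K)$ be the terminal set with the smallest criterion value.
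\item{\it Branching:} Put $\mathcal K_0=\{\emptyset\}$ and, for $i=0,\ldots,s-1$,
\[
\mathcal K_{i+1}=\{K(l):K\in\mathcal K_i,\ l\in U(K)\setminus K\}.
\]
\item{\it Final step:} Output the member of $\mathcal K_s$ with the smallest criterion value.
\end{description}

At most $2m^{s-1}$ sets $K$ are processed. Each has at most $2p^{k-1}$ restarts, and each restart uses at most $mp$ fits. With the final step, the total is at most $5m^sp^k$ fits, all of size at most $m$.

\section{Assumptions and theoretical properties}\label{sec:theory}

Define the smallest conditional sparse eigenvalue by
\[
\lambda(m)=\min_{1\le\#S\le m}\ \operatorname*{ess\,inf}_t\ \lambda_{\min}\{\RE(X_SX_S^T\mid T=t)\}.
\]
Conditioning on $T$ gives
\begin{equation}\label{margin}
R(S)\ge\lambda(m)\sum_{j\in S_0\setminus S}\|\beta_j(T)\|^2\qquad\text{if }\#(S\cup S_0)\le m.
\end{equation}

\noindent{\bf Assumption M$(m,\Lambda)$.} We have $\RE(X_j^2\mid T)\le1$ for all $j$, $1\le\|\beta_j(T)\|<\infty$ for $j\in S_0$, $\RE\epsilon^2<\infty$, and $\lambda(m)\ge\Lambda/m$.

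\medskip
The lower bound on the signal only fixes the scale. For a minimum signal $\kappa$, all accuracies below are multiplied by $\kappa^2$.

We also refer to the following assumptions of \cite{CHZ}, with the labels of the 2014 arXiv version.
\begin{description}
\item T: The density of $T$ is bounded away from zero and infinity.
\item X: (1) The covariates are uniformly bounded. (2) The eigenvalues of $\RE(X_{S(l)}X_{S(l)}^T\mid T)$ are bounded away from zero and infinity for $S\subsetneq S_0$, $l\notin S$.
\item E: The error is uniformly sub-Gaussian given $T$ and the covariates.
\item B(4)--(5): For $S\subset S_0$, the marginal coefficient functions of $S(l)$ are twice continuously differentiable. The sums of their sup norms, and of those of their second derivatives, are uniformly bounded.
\end{description}
Their Assumptions B(2)--(3) involve a signal size $\kappa_n$. This is the minimum over $S\subsetneq S_0$ of the largest $L_2$ norm of the coefficient of $X_j$ in $S(j)$, $j\in S_0\setminus S$. If $\kappa_n$ is a positive constant, these two assumptions restrict only $n$, $p$ and $L$.

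Call a model \emph{$(k,\eta)$-flat} if there is a function $r$ such that
\[
|R(S)-r(\#S)|\le\eta\qquad\text{whenever }\#(S\cap S_0)\le k .
\]
Flatness yields a lower bound by a standard argument.

\begin{prop}\label{prop:needle}
Relabel the covariates of a $(k,\eta)$-flat model, $0\le k<s$, uniformly at random. There is an $\eta$-accurate criterion with the following property. If a search makes at most $N$ fits, and its fits and output have size at most $q$, then its output contains more than $k$ true covariates with probability at most
\begin{equation}\label{needle}
(N+1)\binom{s}{k+1}\Big(\frac qp\Big)^{k+1}.
\end{equation}
\end{prop}

The first theorem shows that flatness can be exact and complete.

\begin{thm}\label{thm:exact}
For each $s\ge2$ there are $\Lambda_*>0$ and a positive, strictly decreasing function $r$ such that, for every $p\ge s$, some model (\ref{model}) satisfies
\[
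R(S)=r(\#S)\qquad\text{for every }S\not\supset S_0 .
\]
This model satisfies M$(m,\Lambda_*)$ for all $m\le p$. It satisfies T, X, E and B(4)--(5) with constants depending only on $s$, and $\kappa_n$ is a positive constant depending only on $s$.
\end{thm}

By (\ref{needle}), a search given the exact values $\sigma_S^2$ retains all of $S_0$ with probability at most $(N+1)(q/p)^s$. So B(1) cannot simply be dropped by changing the stopping rule, looking further ahead, or adding backward steps. The next two theorems show how much conditioning can replace it.

\begin{thm}\label{thm:upper}
Let $1\le k\le s$ and $\Lambda>\Lambda_k$. Let $p\ge m\ge m_0(s,\Lambda)$ and $\eta<(\Lambda-\Lambda_k)/(4m^2)$. Under M$(m,\Lambda)$, restarted forward selection of order $k$ outputs $S_0$ for every $\eta$-accurate criterion.
\end{thm}

\begin{thm}\label{thm:lower}
Let $1\le k\le s-1$ and $0<\Lambda<\Lambda_k$. There are $c>0$ and $m_0$, depending only on $s$ and $\Lambda$, such that for $p\ge m\ge m_0$ some model satisfying M$(m,\Lambda)$ is $(k,e^{-cm})$-flat. In this model $T$ is uniform, $\epsilon$ is independent standard normal, $|X_j|\le1+\sqrt s$, and the coefficient functions are infinitely differentiable.
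\end{thm}

Let $N^*$ be the least $N$ for which some search, using at most $N$ fits of size at most $m$, outputs $S_0$ with probability at least $1/2$ for all models satisfying M$(m,\Lambda)$ and all $\eta$-accurate criteria.

\begin{cor}\label{cor:exponent}
Let $1\le k\le s$ and $\Lambda_k<\Lambda<\Lambda_{k-1}$. There are $c>0$ and $m_0$, depending only on $s$ and $\Lambda$, such that for $p\ge m\ge m_0$ and $e^{-cm}\le\eta\le cm^{-2}$,
\[
2^{-s-1}(p/m)^k-1\le N^*\le5m^sp^k .
\]
In particular, $N^*$ is of exact order $p^k$ for fixed $m$, and $N^*=p^{k+o(1)}$ if $m=p^{o(1)}$.
\end{cor}

We do not treat the boundary values $\Lambda=\Lambda_k$, and we do not know whether the thresholds are the same when $\eta=0$.

Linear models cannot have the flatness of Theorem \ref{thm:exact} when $s\ge3$, or that of Theorem \ref{thm:lower} when $k\ge2$ and $m$ is large.

\begin{prop}\label{prop:linear}
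Suppose that neither the coefficients nor $\RE(XX^T\mid T)$ depend on $T$, that $\RE X_j^2\le1$, and that $p\ge2s$. Then there are $S,S'$ with $\#S=\#S'\le2$ and
\[
|R(S)-R(S')|\ge c\,\lambda(2s)^4R(\emptyset),
\]
where $c>0$ depends only on $s$.
\end{prop}

Finally we pass to $n$ i.i.d.\ observations, allowing the model to depend on $n$. Assume that, for some fixed $\gamma>0$,
\begin{equation}\label{growth}
L\ge n^{\gamma},\qquad L\log(np)\le n^{1-2\gamma},\qquad s\le m\le p,\qquad m=n^{o(1)}.
\end{equation}
The conditions on $L$ and $p$ cover the ultra-high dimensional range of \cite{CHZ}.

\begin{prop}\label{prop:sample}
Assume (\ref{growth}), T, X(1) and E. Suppose that $1/\lambda(m)$ is at most $n^{o(1)}$, and that so are the sup norms and Lipschitz constants of the marginal coefficient functions, uniformly over $\#S\le m$. Then, with probability tending to 1,
\[
\max_{\#S\le m}|\widehat\sigma_S^2-\sigma_S^2|\le n^{-\gamma/2}.
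\]
\end{prop}

\begin{cor}\label{cor:sample}
Assume (\ref{growth}) and $m/\log n\to\infty$. Take as criterion $\widehat\sigma^2_S$ rounded down to the grid $n^{-\gamma/4}(\mathbb Z+\upsilon)$, where $\upsilon$ is an independent uniform variable on $[0,1]$.
\begin{description}
\item (i) Under M$(m,\Lambda)$ with $\Lambda>\Lambda_k$ and the assumptions of Proposition \ref{prop:sample}, restarted forward selection of order $k$ is selection consistent.
\item (ii) For the randomly relabelled models of Theorem \ref{thm:exact} (with $k=s-1$) and Theorem \ref{thm:lower}, the bound (\ref{needle}) holds for $q=m$ with an added $o(1)$.
\end{description}
\end{cor}

In the model of Theorem \ref{thm:exact}, exhaustive search over sets of size $s$ is consistent by Proposition \ref{prop:sample}, so the data do determine $S_0$. We make no lower bound claim for searches that use unrounded sample values.

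\section{Construction of the examples}\label{sec:examples}

Take $S_0=\{1,\ldots,s\}$ and $v=\one/\sqrt s\in\RR^s$. At each value of $T$, every covariate will be a noisy measurement of a single factor, and the noises of the true covariates will sum to zero.

\subsection{Local designs}

A \emph{state} is a pair $(\ell,\Gamma)$. Here $\ell\in\RR^s$ satisfies $v^T\ell=1$, and $\Gamma$ is positive semidefinite, with diagonal entries at most one and kernel spanned by $v$. For $A\subsetneq S_0$ the matrix $\Gamma_{AA}$ is invertible. We put $\Delta(\emptyset)=0$ and
\begin{equation}\label{delta}
\Delta(A)=\ell_A^T\Gamma_{AA}^{-1}\ell_A=\max_{\operatorname{supp}x\subset A}\,(2\ell^Tx-x^T\Gamma x).
\end{equation}
This will be the precision with which the covariates in $A$ measure the factor.

\begin{exam}\label{ex:base}
The exchangeable state has $\ell=v$ and $\Gamma=\Gamma_0=\frac{s}{s-1}(I-vv^T)$. If $\#A=a<s$, then $\Gamma_{AA}\one=\frac{s-a}{s-1}\one$, so
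\begin{equation}\label{base}
\Delta_0(A)=\frac{(s-1)a}{s(s-a)}=\frac1{\Lambda_1}+\cdots+\frac1{\Lambda_a}.
\end{equation}
\end{exam}

Thus the thresholds (\ref{thresholds}) are the reciprocals of the successive gains in precision in this state. In the next states, almost all the gain comes with the $i$th true covariate.

\begin{exam}\label{ex:share}
For $0\le d\le s-2$, let $u_d\in\RR^s$ have entries $(-1)^j\binom{s-1}{j-1}j^d$. Then $v^Tu_d=0$, because a difference of order $s-1$ annihilates polynomials of degree $d$. For $1\le i\le s-1$ and $\tau,M>0$, put
\[
\Gamma'=u_0u_0^T+\tau^{-1}\sum_{d=1}^{i-1}u_du_d^T+\tau\Gamma_0,\qquad C'=\max_j\Gamma'_{jj}.
\]
The $i$th threshold state is $\ell=v+(M/C')^{1/2}u_0$, $\Gamma=\Gamma'/C'$. We write $\Delta_i$ for its function (\ref{delta}).
\end{exam}

\subsection{Varying the design with the index}\label{sec:assemble}

Fix $1\le k\le s-1$. Let state 0 be the exchangeable state and states $1,\ldots,k$ be threshold states. Take $\omega>0$, $H\ge s$, and continuous weights $w_0,\ldots,w_k\ge0$ with compact support in $(H,3H)$ and $Z=\sum_i\int w_i>0$.

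Let $T$ be uniform. Divide $[0,1]$ into $(k+1)s!$ equal intervals, one for each pair of a state $i$ and a permutation of $S_0$. On each interval, let $(\ell,\Gamma)$ be the permuted state, let $z$ increase linearly from $H$ to $3H$, and put
\[
\chi(t)=\{2H(k+1)\,w_i(z(t))/Z\}^{1/2}.
\]
Then $\|\chi(T)\|=1$. Let $\zeta_0,\ldots,\zeta_p$ be independent symmetric signs, independent of $T$, and set $F=(\omega z)^{-1/2}\zeta_0$. Define
\begin{equation}\label{design}
X_{S_0}=\varrho\,(\ell F+\Gamma^{1/2}\zeta_{S_0}),\qquad X_l=\varrho\,(\sqrt\omega F+\zeta_l),\quad l\notin S_0 .
\end{equation}
Here $\varrho^{-2}=1+C_1/(\omega H)$, where $C_1$ is the maximum of $\omega$ and the numbers $\ell_j^2$ over all the states. This gives $\RE(X_j^2\mid T)\le1$ and $|X_j|\le1+\sqrt s$. Finally, let $\beta_j=\chi$ for $j\in S_0$, and let $\epsilon$ be independent standard normal. Since $\Gamma v=0$, we have $f=\varrho\sqrt s\,\chi(T)F$.

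\subsection{Balancing the states}

Each irrelevant covariate contributes precision $\omega$. Let $A_a$ consist of the first $a$ elements of a uniformly random ordering of $S_0$, and put
\[
\xi_{i,a}=\Delta_i(A_a)/\omega-a,\qquad 0\le i,a\le k .
\]
This is the advantage, in state $i$, of $a$ true covariates over $a$ irrelevant ones. We seek weights under which the law of $z+\xi_{i,a}$ does not depend on $a$.

Let $G_{i,a}$ be the distribution function of $\xi_{i,a}$. Reading $a-1$ as $k$ when $a=0$, put $\phi_{ia}=G_{i,a}-G_{i,a-1}$. These functions are bounded and compactly supported, and
\begin{equation}\label{rates}
\sum_{a=0}^k\phi_{ia}=0,\qquad \int\phi_{ia}=\RE\xi_{i,a-1}-\RE\xi_{i,a}.
\end{equation}
We treat $\phi_{ia}$ formally as a transition rate from $i$ to $a$, with convolution as multiplication. The tree formula for a stationary measure then suggests
\begin{equation}\label{tree}
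\pi_i=\sum_{\mathcal T}\ \mathop{\ast}_{(j\to a)\in\mathcal T}\phi_{ja}.
\end{equation}
The sum is over spanning trees on $\{0,\ldots,k\}$ with all edges directed towards $i$. Each $\pi_i$ is bounded and compactly supported, and it does not depend on $H$. The weights $w_i$ will be smoothed translates of the $\pi_i$.

\section{Proofs}\label{sec:proofs}

We use four lemmas, which are proved in Section \ref{sec:lemmas}. The first bounds the progress of one forward step. Put $V_j=\beta_j(T)X_j$ and $D_J=\sum_{\{i,j\}\subset J}\|V_i-V_j\|^2$, where the sum is over unordered pairs.

\begin{lem}\label{lem:step}
If $\emptyset\ne J\subset S_0$ and $S\supset S_0\setminus J$, then, with $0/0=0$,
\[
\min_{l\in J}R(S(l))\le\frac{R(S)D_J}{R(S)+D_J}.
\]
\end{lem}

The other lemmas concern the construction.

\begin{lem}\label{lem:share}
For each $\delta>0$ there is $\tau>0$ such that, for all sufficiently large $M$,
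\[
\big|\Delta_i(A)/M-1\{\#A\ge i\}\big|\le\delta,\qquad 1\le i\le s-1,\quad A\subsetneq S_0 .
\]
\end{lem}

\begin{lem}\label{lem:model}
In the model of Section \ref{sec:assemble}, let $A=S\cap S_0\ne S_0$, $a=\#A$ and $b=\#S-a$. The vector of marginal coefficients of $S$ is
\begin{equation}\label{coef}
\frac{\sqrt s\,\chi}{\omega z+\Delta(A)+\omega b}\begin{pmatrix}\Gamma_{AA}^{-1}\ell_A\\ \sqrt\omega\,\one\end{pmatrix}.
\end{equation}
If $a\le k$, then with $\varphi_j(x)=\{\max(x,1)+j\}^{-1}$,
\begin{equation}\label{resid}
R(S)=\frac{s\varrho^2}{\omega Z}\sum_{i=0}^k\int w_i(z)\,\RE\varphi_{\#S}(z+\xi_{i,a})\,dz .
\end{equation}
Moreover, for a constant $C_2$ depending only on the states,
\begin{equation}\label{eigen}
\lambda(m)\ge\frac{\varrho^2}{\omega(m+3H)+C_2},\qquad 1\le m\le p .
\end{equation}
\end{lem}

\begin{lem}\label{lem:balance}
For integrable $g$ and bounded measurable $\varphi$, the quantity
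\[
\sum_{i=0}^k\int(\pi_i*g)(z)\,\RE\varphi(z+\xi_{i,a})\,dz
\]
is the same for $a=0,\ldots,k$.
\end{lem}

\subsection{Proofs of the theorems, propositions and corollaries}

\pf{Theorem \ref{thm:exact}}
Take $k=s-1$ and $\delta=1/(8s)$. Choose $\tau$ and $M\ge2s^2$ by Lemma \ref{lem:share}, and put $\omega=M/(2s)\ge s$. We claim that, for every ordering of $S_0$,
\begin{equation}\label{down}
\xi_{i,a}\le\xi_{i,a-1}-\tfrac12\qquad\text{whenever }a\ne i .
\end{equation}
For $i=0$, the $a$th increment of $\Delta_0$ is $1/\Lambda_a\le(s-1)/2\le\omega/2$. For $i,a\ge1$ with $a\ne i$, the $a$th increment of $\Delta_i$ is at most $2\delta M=\omega/2$. For $i\ge1$ and $a=0$, we have $\xi_{i,0}=0$ and $\xi_{i,k}\ge2s(1-\delta)-k\ge1$. This proves (\ref{down}).

Hence $\phi_{ia}\ge0$ and $\int\phi_{ia}>0$ for $a\ne i$. Only such terms occur in (\ref{tree}), so $\pi_i\ge0$ and $\int\pi_i>0$. Put
\[
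g(z)=\{1-(z-2H)^2\}_+^5,\qquad w_i=\pi_i*g,
\]
with $H\ge s$ so large that the supports lie in $(H,3H)$. All these choices depend only on $s$. By (\ref{resid}) and Lemma \ref{lem:balance}, every $S\not\supset S_0$ has $R(S)=r(\#S)$, where
\[
r(j)=\frac{s\varrho^2}{\omega Z}\sum_i\int\frac{w_i(z)}{z+j}\,dz .
\]
This function is positive and strictly decreasing. Inequality (\ref{eigen}) gives M$(m,\Lambda_*)$ and the lower bound in X(2). The upper bound in X(2) follows by taking the trace. Assumptions T, X(1) and E hold by construction.

For smoothness, note that $|g'|\le Cg^{4/5}$ and $|g''|\le Cg^{3/5}$. By H\"older's inequality, $w_i$ satisfies the same bounds with another constant. The first and second derivatives of $(w_i+\varepsilon)^{1/2}$ are therefore bounded by $Cw_i^{3/10}$ and $Cw_i^{1/10}$, uniformly in $\varepsilon>0$. They converge uniformly as $\varepsilon\downarrow0$, so $w_i^{1/2}\in C^2$. Since $\chi$ vanishes near the ends of each interval, $\chi$ and the entries of (\ref{coef}) are in $C^2[0,1]$, with bounds depending only on $s$. For $S\supset S_0$ the marginal coefficients are $\chi$ or zero. This gives B(4)--(5).

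Finally, $R(S(j))<R(S)$ for $S\subsetneq S_0$ and $j\in S_0\setminus S$. The finitely many coefficient functions in the definition of $\kappa_n$ are thus non-zero, and they do not depend on $p$.
\done

\pf{Theorem \ref{thm:upper}}
We show that $U(K)$ meets $S'=S_0\setminus K$ whenever $K\subsetneq S_0$. Put $s'=\#S'$ and $B=\sum_{j\in S'}\|\beta_j(T)\|^2\ge1$.

There is a non-empty $J\subset S'$ with $\#(S'\setminus J)\le k-1$ and $D_J\le\Lambda_kB$. If $s'\le k$, any singleton will do. Otherwise choose $J$ uniformly among the subsets of $S'$ of size $s'-k+1$. Since
\[
D_{S'}=s'\sum_{j\in S'}\|V_j\|^2-\Big\|\sum_{j\in S'}V_j\Big\|^2\le s'B,
\]
the mean of $D_J$ is
\[
\frac{(s'-k+1)(s'-k)}{s'(s'-1)}D_{S'}\le(s'-k+1)\frac{s'-k}{s'-1}B\le\Lambda_kB .
\]
The last inequality holds because both factors in front of $B$ are non-decreasing in $s'$.

Consider the restart with $A=S'\setminus J$, and let $R_i$ be the value of $R$ after $i$ steps. Lemma \ref{lem:step} and accuracy give
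\[
R_{i+1}\le\psi(R_i)+2\eta,\qquad \psi(x)=xD_J/(x+D_J).
\]
(If the index given by the lemma is already selected, any new index does at least as well.) The function $\psi$ is non-decreasing and 1-Lipschitz, with $\psi\le D_J$ and $\psi(D_J/i)=D_J/(i+1)$. By induction, $R_i\le D_J/i+2i\eta$. Choosing among the terminal sets costs another $2\eta$, so
\[
R(U(K))\le\frac{\Lambda_kB}{m-2s}+2m\eta .
\]
For large $m$, the first term is at most $(\Lambda+\Lambda_k)B/(2m)$. The second is less than $(\Lambda-\Lambda_k)B/(2m)$. Thus $R(U(K))<\Lambda B/m$. Also $\#(U(K)\cup S_0)\le s+(k-1)+(m-2s)\le m$. By (\ref{margin}), $U(K)$ must meet $S'$.

By induction, each $\mathcal K_i$ contains a subset of $S_0$, and so $S_0\in\mathcal K_s$. We have $R(S_0)=0$, while every other set of size $s$ has $R\ge\Lambda/m>2\eta$ by (\ref{margin}). The final step therefore outputs $S_0$.
\done

\pf{Theorem \ref{thm:lower}}
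Fix $\omega$ with $1/\Lambda_k<\omega<1/\Lambda$. Now (\ref{down}) may fail, and the $\pi_i$ may change sign. We first make their integrals positive. By (\ref{base}) and (\ref{rates}),
\[
\int\phi_{0a}=1-\frac1{\omega\Lambda_a}>0,\qquad 1\le a\le k .
\]
Let $\delta\to0$ and $M\to\infty$ along a sequence allowed by Lemma \ref{lem:share}. For $i\ge1$,
\[
\frac\omega M\int\phi_{i0}\to1,\qquad \frac\omega M\int\phi_{ia}\to0\quad(a\ne0,i).
\]
The integral of a convolution is the product of the integrals. So the leading term of $\int\pi_i$ comes from the tree in which every vertex other than $0$ and $i$ points to $0$. If $i\ne0$, vertex $0$ must then point to $i$. Therefore
\[
\Big(\frac\omega M\Big)^k\int\pi_0\to1,\qquad \Big(\frac\omega M\Big)^{k-1}\int\pi_i\to\int\phi_{0i}>0\quad(i\ge1).
\]
Fix states for which all the integrals $\int\pi_i$ are positive.

Put $g(z)=1/\cosh\{\theta(z-2H)\}$, so that $|g(z-x)/g(z)-1|\le e^{\theta|x|}-1$. Since the $\pi_i$ have compact support, we can fix $\theta>0$, independently of $H$, such that
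\begin{equation}\label{positive}
\tfrac12\,g(z)\int\pi_i\le(\pi_i*g)(z)\le\tfrac32\,g(z)\int\pi_i\qquad\text{for all }z\text{ and }i.
\end{equation}
Let $h:\RR\to[0,1]$ be infinitely differentiable, compactly supported in $(1,3)$, and equal to one on $[3/2,5/2]$. Take
\[
w_i(z)=h(z/H)^2(\pi_i*g)(z).
\]
By (\ref{positive}), $w_i\ge0$, $Z$ is bounded away from zero, and $\sum_i\int|w_i-\pi_i*g|\le Ce^{-\theta H/2}$. Since $0\le\varphi_j\le1$, replacing $w_i$ by $\pi_i*g$ in the integrals of (\ref{resid}) changes $R(S)$ by at most $Ce^{-\theta H/2}$. By Lemma \ref{lem:balance}, the result depends only on $\#S$. So the model is $(k,Ce^{-\theta H/2})$-flat.

Now take $H=\varepsilon m$, where $\varepsilon>0$ satisfies $\omega(1+3\varepsilon)<1/\Lambda$. As $m\to\infty$ we have $\varrho\to1$, so (\ref{eigen}) gives $\lambda(m)\ge\Lambda/m$ for large $m$. Flatness holds with $c=\theta\varepsilon/4$.

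The function $\chi$ is infinitely differentiable because $\pi_i*g$ is smooth and positive. For later use, note that $|(\pi_i*g)'|\le Cg$. With (\ref{positive}) and (\ref{coef}), this shows that all marginal coefficient functions have sup norm and Lipschitz constant $O(m^{3/2})$.
\done

\pf{Proposition \ref{prop:needle}}
Let the criterion be $\RE\epsilon^2+r(\#S)$ if $\#(S\cap S_0)\le k$, and $\sigma_S^2$ otherwise. Fix the randomness of the search, and consider the run in which every request $S$ is answered by $\RE\epsilon^2+r(\#S)$. Stop this run if it exceeds the limits on the number or size of the sets. Its requests and output form at most $N+1$ sets of size at most $q$, none depending on $S_0$. Each contains more than $k$ true covariates with probability at most $\binom{s}{k+1}(q/p)^{k+1}$. If none does, the actual run coincides with this one.
\done

\pf{Corollary \ref{cor:exponent}}
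The upper bound follows from Theorem \ref{thm:upper} and the count in Section \ref{sec:method}. For $k\ge2$, apply Theorem \ref{thm:lower} and Proposition \ref{prop:needle} with $k-1$ in place of $k$. For $k=1$, use independent symmetric signs as covariates and $\beta_j\equiv1$ on $S_0$. That model is $(0,0)$-flat and has $\lambda(m)=1$. In both cases we may assume that the output has size $s$, and we obtain $1/2\le(N^*+1)2^s(m/p)^k$.
\done

\pf{Proposition \ref{prop:linear}}
We may assume $\lambda=\lambda(2s)>0$. Rescale so that $R(\emptyset)=1$ and $\RE X_j^2=1$; the eigenvalue bound $\lambda$ remains valid. Change signs so that $\mu_j=\RE(X_jf)\ge0$. Put $\mu=\max_j\mu_j$, $\rho_{jl}=\RE(X_jX_l)$ and $\Sigma_S=(\rho_{jl})_{j,l\in S}$. Let $\eta$ be the largest difference of the kind in the statement.

Since $1=\mu_{S_0}^T\Sigma_{S_0}^{-1}\mu_{S_0}$, we have $\mu^2\ge\lambda/s$. Since $R(\{j\})=1-\mu_j^2$, we have $\mu^2-\mu_j^2\le\eta$, and hence $\mu-\mu_j=O(\eta\lambda^{-1/2})$. For $j\ne l$, we use $1\pm\rho_{jl}\ge\lambda$ to get
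\[
1-R(\{j,l\})=\frac{(\mu_j+\mu_l)^2}{2(1+\rho_{jl})}+\frac{(\mu_j-\mu_l)^2}{2(1-\rho_{jl})}=\frac{2\mu^2}{1+\rho_{jl}}+O(\eta/\lambda).
\]
Thus any two off-diagonal correlations differ by $O(\eta/\lambda^2)$.

The vector $\beta\in\RR^s$ of true coefficients satisfies $1/s\le|\beta|^2\le1/\lambda$. Take $S$ of size $s$ disjoint from $S_0$. The expression $1-2\beta^T\mu_S+\beta^T\Sigma_S\beta$ bounds $R(S)$ from above, and it vanishes when $S$ is replaced by $S_0$. Hence $R(S)=O(\eta/\lambda^3)$. But $R(S)\ge\lambda/s$ by (\ref{margin}).
\done

\pf{Proposition \ref{prop:sample}}
Put $u=\log(np)$, and write $\|\cdot\|_n$ for the empirical $L_2$ norm. All $n^{o(1)}$ terms are uniform in $\#S\le m$. We use these standard facts about B-splines \cite{Schumaker}. Each $B_\nu$ takes values in $[0,1]$, has support of length $O(1/L)$, and overlaps a bounded number of others. Under T, their Gram matrix has eigenvalues at least $C/L$. A Lipschitz function can be approximated uniformly by a spline to within $O(1/L)$ times its Lipschitz constant.

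Let $f_S$ be the projection of $f$ on $\mathcal V_S$, and put $e_S=Y-f_S$. Then $\RE(e_SX_S\mid T)=0$ and $\RE e_S^2=\sigma_S^2$. Given $T$ and the covariates, $e_S$ has sub-Gaussian norm at most $n^{o(1)}$. Let $W_S$ be the spline design matrix and $P_S$ the projection on its columns. We also write $e_S$ for the vector of its sample values.

The summands in the entries of $W_S^TW_S$ and $W_S^Te_S$ vanish unless $T$ lies in an interval of length $O(1/L)$. Apply Bernstein's inequality with a union bound over all entries and at most $(p+1)^m$ submodels. With probability tending to 1, all entries of $n^{-1}W_S^TW_S$ and $n^{-1}W_S^Te_S$ are within $n^{o(1)}\{u/(nL)\}^{1/2}\le L^{-1}n^{-\gamma+o(1)}$ of their means, and
\[
\big|\|e_S\|_n^2-\sigma_S^2\big|\le n^{o(1)}(u/n)^{1/2}.
\]
The mean of $n^{-1}W_S^TW_S$ has eigenvalues at least $C\lambda(m)/L$, and each row has only $O(m)$ entries that can be non-zero. So the sample matrix has eigenvalues at least $n^{-o(1)}/L$. The vector $n^{-1}W_S^Te_S$ has mean zero and at most $mL$ entries. Hence $\|P_Se_S\|_n^2\le n^{-2\gamma+o(1)}$. Approximating the coefficients of $f_S$ by splines gives
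\[
\big|\widehat\sigma_S-\|e_S\|_n\big|\le\|P_Se_S\|_n+n^{o(1)}/L\le n^{-\gamma+o(1)} .
\]
Since $\sigma_S\le n^{o(1)}$, the result follows.
\done

\pf{Corollary \ref{cor:sample}}
Under Proposition \ref{prop:sample}, the rounded criterion is $2n^{-\gamma/4}$-accurate on sets of size at most $m$, with probability tending to 1. Since $n^{-\gamma/4}=o(m^{-2})$, Theorem \ref{thm:upper} gives (i).

The models in (ii) satisfy the assumptions of Proposition \ref{prop:sample}, by (\ref{eigen}) and the smoothness bounds in the proofs of Theorems \ref{thm:exact} and \ref{thm:lower}. So, with probability tending to 1,
\[
|\widehat\sigma_S^2-1-r(\#S)|\le2n^{-\gamma/2}\qquad\text{whenever }\#S\le m,\ \#(S\cap S_0)\le k .
\]
The probability that a grid point lies within $2n^{-\gamma/2}$ of one of the numbers $1+r(j)$, $0\le j\le m$, is at most $4(m+1)n^{-\gamma/4}\to0$. Outside these exceptional events, each such $S$ receives the rounded value of $1+r(\#S)$. The proof of Proposition \ref{prop:needle} now applies with $\upsilon$ fixed.
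\done

\subsection{Proofs of lemmas}\label{sec:lemmas}

\pf{Lemma \ref{lem:step}}
Let $\widetilde V_j$ be the residual of $V_j$ after projection on $\mathcal V_S$. The residual of $f$ is $e=\sum_{j\in J}\widetilde V_j$, and $\|e\|^2=R(S)$. Put $G=R(S)-\min_{l\in J}R(S(l))$. Since $\widetilde V_j\in\mathcal V_{S(j)}$, we have $\RE(e\widetilde V_j)\le G^{1/2}\|\widetilde V_j\|$. Summing over $J$ and using the Cauchy--Schwarz inequality,
\[
R(S)^2\le G\,\#J\sum_{j\in J}\|\widetilde V_j\|^2=G\Big(\|e\|^2+\sum_{\{i,j\}\subset J}\|\widetilde V_i-\widetilde V_j\|^2\Big)\le G\{R(S)+D_J\}.
\]
Rearranging gives the claim.
\done

\pf{Lemma \ref{lem:share}}
For fixed $\tau$, as $M\to\infty$, the ratio $\Delta_i(A)/M$ tends to
\[
Q(A)=\max_{\operatorname{supp}x\subset A}\Big\{2u_0^Tx-(u_0^Tx)^2-\tau^{-1}\sum_{d=1}^{i-1}(u_d^Tx)^2-\tau x^T\Gamma_0x\Big\}\in[0,1].
\]
Suppose $\#A\ge i$. By invertibility of Vandermonde matrices, some $x$ supported in $A$ has $u_0^Tx=1$ and $u_d^Tx=0$ for $1\le d<i$. Hence $Q(A)\ge1-\tau x^T\Gamma_0x$.

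Suppose $\#A<i$. The polynomial $\prod_{j\in A}(1-y/j)$ has constant term one and degree less than $i$, and it vanishes on $A$. So $u_0=\sum_{d=1}^{i-1}\alpha_du_d$ on the coordinates in $A$, for some numbers $\alpha_d$. Hence $Q(A)\le\tau\sum_d\alpha_d^2$.

Neither $x$ nor the $\alpha_d$ depend on $\tau$, and there are finitely many pairs $(i,A)$. Choose $\tau$ small and then $M$ large.
\done

\pf{Lemma \ref{lem:model}}
Condition on $T$. By (\ref{design}), $X_S/\varrho$ equals $\tilde\ell F$ plus a noise uncorrelated with $F$. Here $\tilde\ell=(\ell_A^T,\sqrt\omega\one^T)^T$, and the noise has covariance $\widetilde\Gamma=\operatorname{diag}(\Gamma_{AA},I_b)$. The best linear predictor of $F$ has mean squared error
\[
(\omega z+\tilde\ell^T\widetilde\Gamma^{-1}\tilde\ell)^{-1}=\{\omega z+\Delta(A)+\omega b\}^{-1},
\]
and its coefficient vector is this number times $\widetilde\Gamma^{-1}\tilde\ell$. This gives (\ref{coef}). Under a uniform permutation of state $i$, the quantity $\Delta(A)/\omega+b$ has the law of $\xi_{i,a}+\#S$. Also $z+\xi_{i,a}\ge H-k\ge1$. Multiplying the error by $s\varrho^2\chi^2$ and integrating over $T$ gives (\ref{resid}).

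For (\ref{eigen}), take $x\in\RR^s$ and a vector $y$ supported on at most $m$ irrelevant covariates. The conditional second moment of $(x^TX_{S_0}+y^TX_{S_0^c})/\varrho$ is
\[
Q=x^T\Gamma x+|y|^2+\frac{d^2}{\omega z},\qquad d=\ell^Tx+\sqrt\omega\,\one^Ty .
\]
Write $x=\alpha v+x_\perp$ with $v^Tx_\perp=0$, and let $\gamma_0$ be the least non-zero eigenvalue of $\Gamma$. Then $|x_\perp|^2+|y|^2\le(1+\gamma_0^{-1})Q$. Since $\alpha=d-\ell^Tx_\perp-\sqrt\omega\,\one^Ty$, the Cauchy--Schwarz inequality gives
\[
\alpha^2\le(\omega z+|\ell|^2/\gamma_0+\omega m)\,Q .
\]
Add the two bounds and use $z\le3H$.
\done

\pf{Lemma \ref{lem:balance}}
We repeat the usual combinatorial proof of the tree formula, which needs no positivity. Fix $a$. Consider the loop-free directed graphs on $\{0,\ldots,k\}$ in which every vertex has one outgoing edge and there is a unique cycle, passing through $a$. Give each graph the convolution of the functions $\phi$ on its edges as its weight.

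Deleting the edge that leaves $a$ gives a tree directed towards $a$. Deleting instead the cycle edge $i\to a$ gives a tree directed towards $i$. Both operations are reversible. Computing the total weight in these two ways yields
\[
\pi_a*\sum_{i\ne a}\phi_{ai}=\sum_{i\ne a}\pi_i*\phi_{ia}.
\]
By (\ref{rates}), the left side is $-\pi_a*\phi_{aa}$, so $\sum_i\pi_i*\phi_{ia}=0$. Hence $\sum_i\pi_i*G_{i,a}$ does not depend on $a$. This is the distribution function of the finite signed measure $\sum_i\pi_i*\mathcal L(\xi_{i,a})$, where $\mathcal L$ denotes the law. That measure is therefore independent of $a$. Convolve it with $g$ and integrate $\varphi$.
\done

\begin{thebibliography}{99}\small

\bibitem{AT} Anantharam, V. and Tsoucas, P. (1989). A proof of the Markov chain tree theorem. {\it Statist. Probab. Lett.} 8, 189--192.

\bibitem{BCDD} Barron, A. R., Cohen, A., Dahmen, W. and DeVore, R. A. (2008). Approximation and learning by greedy algorithms. {\it Ann. Statist.} 36, 64--94.

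\bibitem{BDT} Buhai, R.-D., Ding, J. and Tiegel, S. (2024). Computational-statistical gaps for improper learning in sparse linear regression. {\it Proc. COLT}.

\bibitem{CHZ} Cheng, M.-Y., Honda, T. and Zhang, J.-T. (2014). Forward variable selection for sparse ultra-high dimensional varying coefficient models. arXiv:1410.6556. Journal version: {\it J. Amer. Statist. Assoc.} 111 (2016), 1209--1221.

\bibitem{DK} Das, A. and Kempe, D. (2011). Submodular meets spectral: greedy algorithms for subset selection, sparse approximation and dictionary selection. {\it Proc. ICML}.

\bibitem{DT} DeVore, R. A. and Temlyakov, V. N. (1996). Some remarks on greedy algorithms. {\it Adv. Comput. Math.} 5, 173--187.

\bibitem{FKT} Foster, D., Karloff, H. and Thaler, J. (2015). Variable selection is hard. {\it Proc. COLT}.

\bibitem{GA} Gao, M. and Aragam, B. (2025). Optimality and computational barriers in variable selection under dependence. arXiv:2510.03990.

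\bibitem{GV} Gupte, A. and Vaikuntanathan, V. (2021). The fine-grained hardness of sparse linear regression. arXiv:2106.03131.

\bibitem{HFWK} Harshaw, C., Feldman, M., Ward, J. and Karbasi, A. (2019). Submodular maximization beyond non-negativity: guarantees, fast algorithms, and applications. {\it Proc. ICML}.

\bibitem{KKMR} Kelner, J., Koehler, F., Meka, R. and Rohatgi, D. (2024). Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps. {\it Proc. COLT}.

\bibitem{Kozbur} Kozbur, D. (2020). Analysis of testing-based forward model selection. {\it Econometrica} 88, 2147--2173.

\bibitem{LMW} Lin, H., Mirrokni, V. and Woodruff, D. P. (2026). The condition-number barrier in sparse least squares. arXiv:2608.02588.

\bibitem{Natarajan} Natarajan, B. K. (1995). Sparse approximate solutions to linear systems. {\it SIAM J. Comput.} 24, 227--234.

\bibitem{NW} Nemhauser, G. L. and Wolsey, L. A. (1978). Best algorithms for approximating the maximum of a submodular set function. {\it Math. Oper. Res.} 3, 177--188.

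\bibitem{Schumaker} Schumaker, L. L. (2007). {\it Spline Functions: Basic Theory}, 3rd ed. Cambridge University Press.

\bibitem{Shamir} Shamir, A. (1979). How to share a secret. {\it Comm. ACM} 22, 612--613.

\bibitem{Wang} Wang, H. (2009). Forward regression for ultra-high dimensional variable screening. {\it J. Amer. Statist. Assoc.} 104, 1512--1524.

\bibitem{Zhang} Zhang, T. (2011). Sparse recovery with orthogonal matching pursuit under RIP. {\it IEEE Trans. Inform. Theory} 57, 6215--6221.

\bibitem{ZWJ} Zhang, Y., Wainwright, M. J. and Jordan, M. I. (2014). Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. {\it Proc. COLT}.

\end{thebibliography}

\end{document}
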